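# A short lattice proof of universal approximation for continuous limits of graph neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Continuous graph neural networks (cGNNs) describe the behaviour of GNNs on large random graphs. Cordonnier, Keriven, Tremblay and Vaiter showed that, if the graph operator is compact, self-adjoint and full-rank with simple eigenvalues, then cGNNs approximate every continuous non-linear operator on compact subsets of an orthant of the eigenbasis. Their proof simulates an encoder-decoder neural operator. It normalizes approximate eigenfunctions, and emulates norms, products and quotients by multilayer perceptrons (MLPs). We give a short, self-contained proof without these steps. It rests on two remarks: a level set of an eigenfunction can be detected without normalizing it, and multiplying by the indicator of that set only requires a minimum. For ReLU networks, the theorem follows from three monotone limits and the lattice Stone-Weierstrass theorem. A separate substitution argument covers every non-affine Lipschitz activation.

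**Index Terms**—graph neural networks, random graphs, universal approximation, vector lattices.

## I. INTRODUCTION

On graphs sampled from a latent space model, many graph neural networks (GNNs) converge, as the number of nodes grows, to operators acting on functions of the latent variable [1], [2]. These limits are called cGNNs. They turn the expressivity of GNNs for node-level tasks into a question of approximation in function spaces.

Several works treat a fixed input. On a finite graph, Wang and Zhang [3] show that polynomial filters reach any output signal when the spectrum is simple and no frequency is missing from the input. In the limit, Keriven and Vaiter [4] describe the reachable functions by stability rules. Cordonnier *et al.* [5] ask for more: a single cGNN must approximate a non-linear operator uniformly over a compact set of inputs. They prove that this is possible under a spectral assumption and an orthant assumption [5, Theorem 1], with technical details deferred to the thesis [6]. We know of no other proof.

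In this paper, we prove that theorem more simply. From [5] we keep the idea of isolating one frequency with a polynomial filter and reading its amplitude from a norm. From [4] we take the practice of reasoning on the closure of the set of networks. The rest of the construction in [5] is replaced by lattice operations, the key step being Equation (5) below.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Latent space and graph operator

Let $(\mathcal X,P)$ be the latent probability space and let $\mathcal H=L^2(\mathcal X,P)$, with real scalars. We write $\mathbf 1$ for the constant function, $\mathbf 1_E$ for the indicator of $E$, and $u_+=\max(u,0)$.

The graph is represented by an operator $\mathcal S$ on $\mathcal H$, typically $\mathcal Sf=\int W(x,\cdot)f(x)\,dP(x)$ for a symmetric connectivity kernel $W$. As in [5], $\mathcal S$ is compact, self-adjoint and full-rank, with simple eigenvalues. Hence $\mathcal H$ has a finite or countable orthonormal basis $(\varphi_i)_{i\ge1}$ with $\mathcal S\varphi_i=\lambda_i\varphi_i$, where the $\lambda_i$ are pairwise distinct. The coordinates and the positive orthant are

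$$a_i(f)=\langle f,\varphi_i\rangle,\qquad \mathcal O^+=\{f\in\mathcal H : a_i(f)>0\text{ for all } i\}.$$

Any other orthant is obtained by changing the signs of the $\varphi_i$.

### B. Continuous graph neural networks

A cGNN of depth $L\ge0$ starts from $f^{(0)}=f\in\mathcal H$ and computes

$$f^{(l+1)}=\rho\Big(\theta_0^{(l)\top}f^{(l)}+\theta_1^{(l)\top}\mathcal Sf^{(l)}+\theta_2^{(l)\top}\!\int f^{(l)}dP+b^{(l)}\Big),\qquad \Phi(f)=w^\top f^{(L)}. \tag{1}$$

Here $f^{(l)}\in\mathcal H^{d_l}$, the operator $\mathcal S$ acts on each channel, and the activation $\rho$ acts pointwise. The integral term is the global pooling allowed in [5]. We make the final linear readout explicit, as in [4]. It is implicit in [5], since without it a ReLU network could only return non-negative functions.

We take $\rho(t)=t_+$ until Section IV-D, which treats other activations.

### C. Universality on a compact set

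For a compact $\mathcal K\subset\mathcal H$, the space $\mathcal C(\mathcal K,\mathcal H)$ of continuous maps carries the norm $\sup_{f\in\mathcal K}\|\Phi(f)\|$. Every cGNN is Lipschitz, so it defines an element of this space.

**Definition 1.** *cGNNs are universal on $\mathcal K$ if they are dense in $\mathcal C(\mathcal K,\mathcal H)$.*

In that case every continuous $\mathcal T:\mathcal H\to\mathcal H$ is approximated uniformly on $\mathcal K$, as required in [5, Definition 1]. Our goal is universality on every compact $\mathcal K\subset\mathcal O^+$.

## III. FROM OPERATOR LEARNING TO VECTOR LATTICES

### A. A brief review of the encoder-decoder proof

Universal neural operators usually evaluate MLPs at points of the domain [7], [8]. A cGNN cannot do so, because latent positions are hidden. Cordonnier *et al.* [5] instead use operators of the form

$$f\mapsto\sum_{i=1}^n h_i^{\rm MLP}\big(\|Q_1(\mathcal S)f\|,\dots,\|Q_n(\mathcal S)f\|\big)\,\frac{R_i(\mathcal S)f}{\|R_i(\mathcal S)f\|}. \tag{2}$$

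As presented in [5] (we have not consulted [6]), the argument has five stages:

1. an approximate factorization of the target through $\mathbf R^n$, taken from [7];
2. the universality of MLPs on $\mathbf R^n$;
3. polynomials $Q_i$ that approximate the eigenprojectors, by functional calculus;
4. polynomials $R_i$ whose normalized outputs approximate the eigenfunctions;
5. the emulation of the norms, products and quotients in (2) by MLPs and pooling.

The errors must then be propagated through (2). The last stage also needs care, since MLPs approximate products only on bounded sets, while functions in $L^2$ may be unbounded.

Our proof for ReLU replaces the third stage by one explicit formula, and the first by the expansion of the output in the basis. The lattice theorem below takes the place of the second. The fourth and fifth stages are replaced by Equation (5).

### B. Two classical facts

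Let $\mathcal K$ be a compact metric space and $\mathcal C(\mathcal K)$ the space of continuous real functions on it.

*1) Dini's theorem:* If $e_k\in\mathcal C(\mathcal K)$ is a non-increasing sequence that tends to $0$ pointwise, written $e_k\downarrow0$, then it tends to $0$ uniformly.

Indeed, the open sets $\{e_k<\varepsilon\}$ increase and cover $\mathcal K$, so one of them equals $\mathcal K$.

*2) The lattice Stone-Weierstrass theorem* [9]: A closed subspace $\mathcal L\subset\mathcal C(\mathcal K)$ that contains the constants, separates points and is stable under $\min$ and $\max$ equals $\mathcal C(\mathcal K)$.

We recall the proof. Given $c\in\mathcal C(\mathcal K)$, $\varepsilon>0$ and $g,h\in\mathcal K$, choose $v_{g,h}\in\mathcal L$ equal to $c$ at $g$ and $h$. For fixed $g$, the open sets $\{v_{g,h}<c+\varepsilon\}$ cover $\mathcal K$. So a finite minimum $v_g$ of these functions satisfies $v_g<c+\varepsilon$ and $v_g(g)=c(g)$. The open sets $\{v_g>c-\varepsilon\}$ also cover $\mathcal K$, so a finite maximum of the $v_g$ is within $\varepsilon$ of $c$.

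## IV. LEVEL SETS AND UNIVERSALITY OF CONTINUOUS GRAPH NEURAL NETWORKS

Fix a compact $\mathcal K\subset\mathcal O^+$, and let $\mathcal A$ be the closure of the cGNNs in $\mathcal C(\mathcal K,\mathcal H)$. For $c\in\mathcal C(\mathcal K)$ and $u\in\mathcal H$, we denote by $c\otimes u$ the map $f\mapsto c(f)\,u$. Operations on maps are applied to their outputs: for instance, $\Phi_+$ is $f\mapsto\Phi(f)_+$.

By Dini's theorem, for $\Phi_k\in\mathcal A$ and $\Phi\in\mathcal C(\mathcal K,\mathcal H)$,

$$\|\Phi_k(f)-\Phi(f)\|\downarrow0\ \text{ for each } f\in\mathcal K\quad\Longrightarrow\quad\Phi\in\mathcal A. \tag{3}$$

### A. The lattice of approximable operators

The first lemma records what the architecture can do. Viewing ReLU as a lattice operation is standard; see for instance [10], [11].

**Lemma 1.** *$\mathcal A$ is a vector space containing $f\mapsto f$ and $f\mapsto\mathbf 1$. If $\Phi,\Psi\in\mathcal A$, then $\mathcal S\Phi$, $(\int\Phi\,dP)\mathbf 1$, $\Phi_+$, $|\Phi|$, $\min(\Phi,\Psi)$ and $\max(\Phi,\Psi)$ belong to $\mathcal A$.*

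*Proof.* The identity is a cGNN of depth $0$. If $\Phi$ is a cGNN, one more layer can form any $U=\alpha\Phi+\beta\mathcal S\Phi+\gamma\int\Phi\,dP+b$, and return either $U_+$ or $U=U_+-(-U)_+$. In particular, depth can be increased without changing the map. Two cGNNs can thus be run side by side and combined linearly.

So cGNNs form a vector space that contains $f\mapsto\mathbf 1$ and is stable under $\mathcal S$, pooling and the positive part. These operations are Lipschitz on $\mathcal H$, so the closure $\mathcal A$ has the same properties. Finally, $|\Phi|=\Phi_++(-\Phi)_+$, $\min(\Phi,\Psi)=\Phi-(\Phi-\Psi)_+$ and $\max(\Phi,\Psi)=\Psi+(\Phi-\Psi)_+$. ∎

### B. Scalar coefficients by filtering and pooling

We isolate one frequency by the classical power iteration.

**Lemma 2.** *For every $i$, $a_i\otimes\varphi_i\in\mathcal A$.*

*Proof.* Let

$$Q=\mathrm{id}-\frac{(\mathcal S-\lambda_i\,\mathrm{id})^2}{1+4\|\mathcal S\|^2}. \tag{4}$$

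By Lemma 1, $Q^k\in\mathcal A$ for all $k$. We have $Q\varphi_j=q_j\varphi_j$, where $q_i=1$ and, the eigenvalues being distinct, $0<q_j<1$ for $j\ne i$. Since $\sum_j a_j(f)^2<\infty$,

$$\|Q^kf-a_i(f)\varphi_i\|^2=\sum_{j\ne i}q_j^{2k}a_j(f)^2\downarrow0,$$

and (3) applies. ∎

**Lemma 3.** *For every $c\in\mathcal C(\mathcal K)$, $c\otimes\mathbf 1\in\mathcal A$.*

*Proof.* By Lemma 1, $\mathcal L=\{c\in\mathcal C(\mathcal K): c\otimes\mathbf 1\in\mathcal A\}$ is a closed subspace that contains the constants and is stable under $\min$ and $\max$. Since $a_i>0$ on $\mathcal K$, pooling $|a_i\otimes\varphi_i|\in\mathcal A$ gives $\|\varphi_i\|_{L^1}\,a_i\otimes\mathbf 1$, with $\|\varphi_i\|_{L^1}>0$. Thus $\mathcal L$ contains all the coordinates $a_i$, which separate points. The lattice Stone-Weierstrass theorem gives $\mathcal L=\mathcal C(\mathcal K)$. ∎

### C. Eigenfunctions through their level sets

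We now need to turn $a_i(f)\varphi_i$ into $c(f)\varphi_i$. Rather than dividing by $a_i(f)$ and multiplying by $c(f)$, we compare $a_i(f)\varphi_i$ with the threshold $t\,a_i(f)$. The set where the threshold is exceeded is $\{\varphi_i>t\}$, whatever the input $f$. A minimum then places the value $c(f)$ on this set.

Two familiar devices lie behind this. The limit $\min(1,ku_+)\uparrow\mathbf 1_{\{u>0\}}$ comes from the Daniell-Stone theory of integration [12, Sec. 4.5]. The ability of ReLU networks to multiply by a $\{0,1\}$-valued factor is used, for example, in [13].

**Lemma 4.** *For every $c\in\mathcal C(\mathcal K)$ and every $i$, $c\otimes\varphi_i\in\mathcal A$.*

*Proof.* Writing $c=c_+-(-c)_+$, we may assume $c\ge0$. For $t\in\mathbf R$ and $k\ge1$, Lemmas 1 to 3 show that $\mathcal A$ contains

$$\Phi_k=\min\Big(c\otimes\mathbf 1,\ k\,\big(a_i\otimes\varphi_i-t\,a_i\otimes\mathbf 1\big)_+\Big). \tag{5}$$

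Since $a_i(f)>0$, as $k\to\infty$,

$$\Phi_k(f)(x)=\min\big(c(f),\,k\,a_i(f)\,(\varphi_i(x)-t)_+\big)\ \uparrow\ c(f)\,\mathbf 1_{\{\varphi_i>t\}}(x).$$

The error is bounded by the constant $c(f)$ and decreases to $0$ pointwise, so its $L^2$ norm decreases to $0$. By (3), $c\otimes\mathbf 1_{\{\varphi_i>t\}}\in\mathcal A$.

The closed subspace $\{u\in\mathcal H: c\otimes u\in\mathcal A\}$ therefore contains every $\mathbf 1_{\{\varphi_i>t\}}$. By linearity it contains the step functions

$$\sum_{|j|\le n^2}\frac jn\,\mathbf 1_{\{j/n<\varphi_i\le(j+1)/n\}}.$$

These converge pointwise to $\varphi_i$ and are dominated by $|\varphi_i|+1$, so they converge in $\mathcal H$. Hence the subspace contains $\varphi_i$. ∎

We arrive at the theorem of [5].

**Theorem 1.** *Let $\mathcal S$ be compact, self-adjoint and full-rank, with simple eigenvalues. Then cGNNs are universal on every compact $\mathcal K\subset\mathcal O^+$.*

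*Proof.* Let $\mathcal T\in\mathcal C(\mathcal K,\mathcal H)$ and $c_i=a_i\circ\mathcal T$. By Lemma 4, $\mathcal T_n=\sum_{i\le n}c_i\otimes\varphi_i$ belongs to $\mathcal A$. Moreover,

$$\|\mathcal T_n(f)-\mathcal T(f)\|^2=\sum_{i>n}c_i(f)^2\downarrow0.$$

By (3), $\mathcal T\in\mathcal A$. ∎

### D. Other activation functions

ReLU is the only activation named in [5], but it is named as an example. We therefore extend Theorem 1 to every Lipschitz activation that is not affine. Affine activations must be excluded, as they only produce affine operators.

Only this subsection uses an approximation theorem for MLPs, and in one variable: if $\rho$ is continuous and not a polynomial, the functions $t\mapsto\rho(\alpha t+\beta)$, $\alpha,\beta\in\mathbf R$, span a dense subspace of $\mathcal C(I)$ for every compact interval $I$ [14]. We also use the standard way of approximating the identity by zooming in at a point of differentiability, as in [15].

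**Lemma 5.** *Let $\rho$ be Lipschitz and not affine, let $C\subset\mathcal H$ be compact, and let $\eta>0$. There is an MLP $m:\mathbf R\to\mathbf R$ with activation $\rho$, two hidden layers and a linear readout, such that $\|m\circ u-u_+\|\le\eta$ for all $u\in C$.*

*Proof.* A Lipschitz function is the integral of its derivative, so $\rho$ has two points of differentiability $r,s$ with $\rho'(r)\ne\rho'(s)$. Set

$$\tau_k(t)=k\,\frac{\rho(r+t/k)-\rho(s+t/k)-\rho(r)+\rho(s)}{\rho'(r)-\rho'(s)}.$$

Each $\tau_k$ is bounded, because the numerator is at most $2\,\mathrm{Lip}(\rho)\,|r-s|$ in absolute value. The $\tau_k$ vanish at $0$, share a Lipschitz constant, and satisfy $\tau_k(t)\to t$. By dominated convergence, $\tau_k\circ u\to u$ in $\mathcal H$ for each $u$. The common Lipschitz constant makes this convergence uniform on $C$. Fix $k$ such that the error is at most $\eta/2$ on $C$.

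Being Lipschitz and not affine, $\rho$ is not a polynomial. So some finite sum $h(t)=\sum_j\gamma_j\rho(\alpha_jt+\beta_j)$ is within $\eta/2$ of $t_+$ on the bounded range of $\tau_k$. Since $t\mapsto t_+$ is $1$-Lipschitz, $m=h\circ\tau_k$ has the required property. ∎

**Corollary 1.** *Theorem 1 holds for every non-affine Lipschitz activation $\rho$.*

*Proof.* It suffices to approximate a ReLU cGNN of depth $L\ge1$ within any $\varepsilon>0$ on $\mathcal K$. We replace its activations one layer at a time, from first to last. When a layer is treated, its pre-activations range over a compact subset of $\mathcal H$ as $f$ ranges over $\mathcal K$, and the part of the network that follows is Lipschitz. By Lemma 5, we can replace its ReLU by an MLP $m$ while changing the output by at most $\varepsilon/L$ on $\mathcal K$.

Each modified layer consists of two layers of type (1) with activation $\rho$, followed by a linear combination of channels. This combination commutes with $\mathcal S$ and with pooling, so it is absorbed into the next weights. The result is a cGNN with activation $\rho$. ∎

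## V. CONCLUSION AND DISCUSSION

We have derived the universality theorem of [5] from three monotone limits and the lattice Stone-Weierstrass theorem. The networks never have to emulate a square, a square root or a quotient, and neither the inputs nor the eigenfunctions need be bounded. The proof also shows what each assumption is for.

The assumptions on $\mathcal S$ serve only to provide an orthonormal eigenbasis with distinct eigenvalues. The result therefore holds for every bounded operator with such a basis, even if it is not compact, has a zero eigenvalue, or has eigenvalues that are not isolated.

The orthant assumption, which the authors of [5] would like to relax, enters only in Lemmas 3 and 4. It can be dropped when $\int\varphi_i\,dP\ne0$ for all $i$: *cGNNs are then universal on every compact subset of $\mathcal H$.* Indeed, pooling $a_i\otimes\varphi_i$ then gives a non-zero multiple of $a_i\otimes\mathbf 1$, which is all that Lemma 3 needs. Next, applying the powers of (4) to the map $f\mapsto\mathbf 1$ shows that the constant map $f\mapsto a_i(\mathbf 1)\varphi_i$ lies in $\mathcal A$, and hence so does $f\mapsto\varphi_i$. Lemma 4 follows with $a_i$ replaced by $1$ in (5). An example is the kernel $W(x,y)=\min(x,y)$ on $[0,1]$ with the uniform measure, whose eigenfunctions are $\sqrt2\sin((i-\frac12)\pi x)$, with eigenvalues $((i-\frac12)\pi)^{-2}$.

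In general, however, the orthant assumption cannot be weakened to the condition that all $a_i(f)$ are non-zero. Take two latent points of equal mass, with $W=p$ on the diagonal and $W=q$ off it, where $0<q<p\le1$. The eigenvalues $(p\pm q)/2$ are simple and non-zero, and the inputs $(2,1)$ and $(1,2)$ have non-zero coordinates in the eigenbasis. Yet every cGNN commutes with the exchange of the two points, so cGNNs cannot approximate the constant target $(1,0)$ on both inputs.
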